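# Constrained Resource Assignments in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the k-constrained bipartite matching problem, we are given nonnegative weights on the complete bipartite graph $K_{n,n}$, an initial perfect matching, and a budget $k\ge2$. The goal is a perfect matching of maximum weight with at most $k$ new edges. Berger, Gross, Harks, and Tenbusch gave a $\lfloor k/2\rfloor/k$-approximation that runs in time $O(kn^3)$. Approximation schemes follow from algebraic algorithms for exact matching, but they are far from linear time.

We show that, for every fixed $\epsilon>0$, the ratio $1-1/k-\epsilon$ can be achieved in time $O(n^2)$, which is linear in the number of weights and independent of $k$. The dependence on $\epsilon$ is $2^{O(1/\epsilon)}$ for a deterministic algorithm and polynomial in $1/\epsilon$ for a randomized one. For every fixed $k\ge3$, a ratio above $1-1/k$ in time $O(n^2)$ would yield a quadratic-time algorithm for triangle detection. We also give a deterministic combinatorial algorithm with ratio $1-1/k-1/(4\sqrt k)-\epsilon$ and running time $O(n^2\epsilon^{-1}\log\epsilon^{-1})$. Finally, we determine the optimal deterministic competitive ratios of the two online variants of the problem.

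*Keywords:* matchings; reconfiguration costs; approximation algorithms; linear-time algorithms; online algorithms

## 1. Introduction

When the profits of an assignment problem change over time, the current assignment has to be revised, and often only a few changes can be afforded. A wireless base station, for example, must announce every reassigned channel over a control channel of limited capacity. It also has very little time to decide which changes to make.

Berger et al. (2016) model this situation by the *k-constrained bipartite matching problem*, in which a perfect matching may be improved by exchanging at most $k$ of its edges. Their main theorem is a $\lfloor k/2\rfloor/k$-approximation with running time $O(kn^3)$. In this paper, we ask how good a solution can be guaranteed in the time needed to read the weights. Up to an arbitrarily small constant, the answer for $k\ge3$ is $1-1/k$, unless triangles can be detected in quadratic time.

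### 1.1. Related Work

Şeref et al. (2009) study the same problem under the name *incremental assignment*. They reduce it to exact matching, which asks for a perfect matching with a prescribed number of red edges. With the algorithm of Mulmuley et al. (1987), this gives a randomized pseudopolynomial algorithm. Rounding the weights then gives a randomized fully polynomial approximation scheme, which evaluates determinants of order at least $n$. Conversely, Fischer et al. (2020) reduce bipartite exact matching to incremental assignment.

Two recent preprints concern deterministic algorithms for exact matching. Du (2026) announces an $O(n^6)$ algorithm for bipartite graphs, which would make the above scheme deterministic, with a high polynomial running time. Goel (2026) gives a subexponential algorithm for general graphs. We use neither result. We are not aware of an earlier algorithm that exceeds the ratio $1/2$ for general $k$ in nearly linear time. Without the budget constraint, a linear-time approximation scheme is known (Duan and Pettie 2014).

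The work closest to ours in method is that of Berger et al. (2011) on budgeted matching. They solve a Lagrangian relaxation, patch two adjacent solutions along a part of their symmetric difference, and guess the heaviest edges of an optimal solution. Doron-Arad et al. (2023) give an efficient approximation scheme for that problem. Both results concern matchings that need not be perfect. We follow the outline of Berger et al. (2011), but we cut the alternating cycle only at edges of the initial matching. As a result, the number of guesses does not depend on $n$.

We also use the auction algorithm (Demange et al. 1986, Bertsekas 1988), a truncated form of Karp's (1978) formula for cycle means, and color coding (Alon et al. 1995).

### 1.2. Our Contribution and Organization

We fix the notation in §2. In §3, we prove the following guarantees for $2\le k\le n$ and $0<\epsilon\le1/2$.

| Result | Ratio | Running time | Type |
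|---|---|---|---|
| Berger et al. (2016) | $\lfloor k/2\rfloor/k$ | $O(kn^3)$ | deterministic |
| Theorem 1 | $1-\frac1k-\frac1{4\sqrt k}-\epsilon$ | $O(n^2\epsilon^{-1}\log\epsilon^{-1})$ | deterministic |
| Theorem 2(a) | $1-\frac1k-\epsilon$ | $2^{O(1/\epsilon)}n^2$ | deterministic |
| Theorem 2(b) | $1-\frac1k-\epsilon$ | $\mathrm{poly}(1/\epsilon)\,n^2$ | randomized |
| Corollary 1(a) | $1-\frac1k$ | $2^{O(k)}n^2\log n$ | deterministic |

Already with $\epsilon=1/10$, Theorem 1 improves both the ratio and the running time of Berger et al. for every $k\ge3$. (The case $k=2$ can be solved exactly by enumeration in time $O(n^2)$.) For the budget $k=32$ of their wireless application, the guarantee rises from $0.5$ to $0.924-\epsilon$.

Theorem 3 explains the two loss terms. For fixed $k\ge3$, exceeding $1-1/k$ is at least as hard as triangle detection. The term $1/(4\sqrt k)$ occurs in the integrality gap of the natural relaxation. Moreover, a deterministic polynomial algorithm with loss $k^{-1/2-\delta}$, for any fixed $\delta>0$, would solve bipartite exact matching.

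In §4, we turn to deterministic online algorithms. For a hard budget, Berger et al. place the best competitive ratio between $\lfloor k/2\rfloor/n$ and $(k-1)/n$. We show that it equals $(k-1)/n$ for $2\le k<n$. For elastic reconfiguration costs, their ratio $1/9$ is tight at $n=3$ and cost parameter $\kappa=0$. We determine the best ratio for every $n\ge3$ and every $\kappa$.

## 2. The Model

Let $G_n=K_{n,n}$ have vertices $u_1,\dots,u_n$ and $v_1,\dots,v_n$, and let $w_{ij}\ge0$ be the weight of $u_iv_j$. The initial matching is $M^0=\{u_iv_i:i\in[n]\}$. For a perfect matching $M$, put $d(M)=|M\setminus M^0|$. We call $M$ *feasible* if $d(M)\le k$, and we write $\mathrm{Opt}$ for the maximum weight of a feasible matching. We assume $2\le k\le n$, since only $M^0$ is feasible for $k\le1$. Running times count arithmetic operations and comparisons. Throughout, $0<\epsilon\le1/2$.

A perfect matching is also a permutation of $[n]$ that moves $d(M)$ indices. We identify it with its nontrivial cycles, which are vertex-disjoint cycles in the complete loopless digraph on $[n]$. The word *cycle* refers to this digraph, whereas *alternating cycles* lie in $G_n$. The *gain* of an arc $(i,j)$ is $g_{ij}=w_{ij}-w_{ii}$. A feasible matching is thus a family $\mathcal C$ of disjoint cycles with at most $k$ arcs in total, and its weight is $w(M^0)+g(\mathcal C)$.

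## 3. Budget-Constrained Matchings

### 3.1. A Fast Deterministic Algorithm

A *bracket* is a pair $(A,B)$ of perfect matchings such that $A\triangle B$ is a single alternating cycle, $d(A)=k-s$, and $d(B)=k+t$ for some $s,t\ge1$. Its *width* $D$, *slope* $\mu$, and *value* $L$ are
$$D=s+t,\qquad \mu=\frac{w(B)-w(A)}{D},\qquad L=w(A)+s\mu=w(B)-t\mu .$$
Thus $L$ is the weight of the convex combination of $A$ and $B$ that spends the budget exactly.

Algorithm 1 finds a bracket of nearly optimal value and rounds it in two ways. *Patching* moves from $A$ toward $B$, and it works well when $M^0$ is light. *Trimming* moves from $B$ back toward $M^0$, and it works well when $M^0$ is heavy. The subroutines are specified in the proofs of the claims below.

**Algorithm 1** (Patch or Trim)

*Require:* weights $w\ge0$, a budget $k$, and an accuracy $\epsilon$.
*Ensure:* a feasible matching.

1. Compute the estimate $Z$ of Claim 1. If $Z=0$, return $M^0$.
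2. Run the search of Claim 2. If it yields a feasible matching, return it. Otherwise, let $(A,B)$ be the bracket found.
3. Compute the patched matching $P$ of Claim 3.
4. Compute the trimmed matching $T$ of Claim 4.
5. Return the heaviest of $M^0$, $A$, $P$, and $T$.

**Theorem 1.** *Algorithm 1 runs in time $O(n^2\epsilon^{-1}\log\epsilon^{-1})$ and returns a feasible matching $M$ with*
$$w(M)\ \ge\ \Big(1-\frac1k-\epsilon\Big)\mathrm{Opt}-\min\Big\{\frac{\mathrm{Opt}}{4\sqrt k},\ \max_i w_{ii}\Big\}.$$

**Proof.** The proof rests on five claims.

**Claim 1.** *In time $O(n^2)$, one can compute a number $Z$ with $\max_{i,j}w_{ij}\le Z\le\mathrm{Opt}$ such that $w(N)\le3Z|N|/k$ for every matching $N$ with at least $k$ edges.*

**Claim 2.** *If $Z>0$, then in time $O(n^2\epsilon^{-1}\log\epsilon^{-1})$ one can find a feasible matching of weight at least $(1-\epsilon)\mathrm{Opt}$ or a bracket of value at least $(1-\epsilon)\mathrm{Opt}$.*

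**Claim 3.** *Given a bracket, one can find in time $O(n^2)$ a feasible matching $P$ with*
$$w(P)\ge L-\mu-\min\Big\{\frac{w(M^0)}D,\ \max_iw_{ii}\Big\}.$$

**Claim 4.** *Given any perfect matching $B$ with $b=d(B)>k$, one can find in time $O(nk)$ a feasible matching $T$ with*
$$w(T)\ge\frac{(k-1)\,w(B)+(b-k-1)\,w(M^0)}{b}.$$

**Claim 5.** *The heaviest of $M^0,A,P,T$ has weight at least*
$$\Big(1-\frac1k\Big)L-\min\Big\{\frac L{4\sqrt k},\ \max_iw_{ii}\Big\}.$$

If $Z=0$, all weights vanish. Otherwise, the theorem follows from Claims 2 and 5, because both $1-1/k$ and $1-1/k-1/(4\sqrt k)$ lie in $[0,1]$. It remains to prove the claims.

**Proof of Claim 1.** Break ties between weights by a fixed order. Let $\gamma_1\ge\dots\ge\gamma_n$ be the weights of the greedy matching, and put $l=\lfloor k/2\rfloor$ and $Z=\gamma_1+\dots+\gamma_l$. Then $Z\ge\gamma_1=\max w_{ij}$. The first $l$ greedy edges involve at most $k$ indices, so they extend to a feasible matching. Hence $Z\le\mathrm{Opt}$.

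Let $i\le l$. One of the $2i-1$ heaviest edges of $N$ is disjoint from the first $i-1$ greedy edges. The $(2i-1)$st heaviest edge of $N$ therefore weighs at most $\gamma_i$, and the $2l$ heaviest edges weigh at most $2Z$ in total. So the average weight in $N$ is at most $Z/l\le3Z/k$.

The greedy matching can be found by the method of Preis (1999). Maintain a path in which each vertex is followed by the other end of its heaviest remaining edge. A scan of the last vertex either extends the path or shows that the last edge is the heaviest at both of its ends. In the second case, this edge is a greedy edge, and we delete its ends. There are $O(n)$ scans, each taking time $O(n)$.

**Proof of Claim 2.** Put $\eta=\epsilon Z/(3k)$. For $0\le\lambda\le4Z/k$, let $w^\lambda$ arise from $w$ by adding $\lambda$ to every edge of $M^0$. We run the following auction, starting from the empty matching and prices $y_j=0$. While some $u_i$ is unmatched, it chooses $j$ maximizing $w^\lambda_{ij}-y_j$, displaces the current partner of $v_j$ (if any), and raises $y_j$ by $\eta$.

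At the time of a bid, some vertex $v_h$ has never been matched and has price zero. Hence $y_j\le w^\lambda_{ij}+\eta$ for every edge $u_iv_j$ of the current matching. By Claim 1, applied to a perfect matching containing the current one, the prices always sum to at most $n(3Z/k+\lambda+\eta)$. There are therefore $O(n/\epsilon)$ bids, and the auction takes time $O(n^2/\epsilon)$.

Let $M_\lambda$ be its result. Every $u_iv_j\in M_\lambda$ satisfies $w^\lambda_{ij}-y_j\ge w^\lambda_{ih}-y_h-\eta$ for all $h$. Compare $M_\lambda$ with any perfect matching $N$, and sum these inequalities over the at most $d(M_\lambda)+d(N)$ vertices $u_i$ whose partners differ. The prices cancel, and we obtain
$$w(M_\lambda)-\lambda d(M_\lambda)\ \ge\ w(N)-\lambda d(N)-\eta\big(d(M_\lambda)+d(N)\big).\tag{1}$$
For an optimal feasible $N$, this gives
$$w(M_\lambda)\ \ge\ \mathrm{Opt}+\lambda\big(d(M_\lambda)-k\big)-\eta\big(d(M_\lambda)+k\big).\tag{2}$$

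If the result for $\lambda=0$ is feasible, its weight is at least $\mathrm{Opt}-2\eta k\ge(1-\epsilon)\mathrm{Opt}$, and we stop. Assume that it is infeasible. The result for $\lambda=4Z/k$ is feasible, since otherwise (1) with $N=M^0$ and Claim 1 would give
$$(\lambda-\eta)\,d(M_\lambda)\le w(M_\lambda\setminus M^0)\le 3Z\,d(M_\lambda)/k,$$
which contradicts $\eta<Z/k$.

After $O(\log\epsilon^{-1})$ bisection steps, we thus have multipliers $\lambda''<\lambda'\le\lambda''+\eta$ such that $A'=M_{\lambda'}$ is feasible and $B'=M_{\lambda''}$ is not. Choose $\theta\in[0,1)$ with $(1-\theta)d(A')+\theta d(B')=k$. By (2),
$$\begin{aligned}(1-\theta)w(A')+\theta w(B')&\ge\mathrm{Opt}-(\lambda'-\lambda'')(1-\theta)\big(k-d(A')\big)-2\eta k\\&\ge\mathrm{Opt}-3\eta k\ \ge\ (1-\epsilon)\mathrm{Opt}.\end{aligned}$$

This convex combination arises from $A'$ by switching each alternating cycle of $A'\triangle B'$ to the extent $\theta$. Both $w$ and $d$ are affine in these extents. While two extents are fractional, change them in a direction that preserves $d$ and does not decrease $w$, until one becomes integral. After $O(n)$ steps, at most one fractional extent remains. If there is none, or if its alternating cycle does not affect $d$, we round in the better direction and obtain the required feasible matching. Otherwise, the two roundings form the required bracket.

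**Proof of Claim 3.** On the alternating cycle $A\triangle B$, give the sign $+1$ to edges of $A\cap M^0$, the sign $-1$ to edges of $B\cap M^0$, and the sign $0$ to all other edges. The signs sum to $D$. As in the cycle lemma of Dvoretzky and Motzkin (1947), repeatedly cancel two opposite signs that are cyclically adjacent among the remaining nonzero signs. Exactly $D$ edges $e_1,\dots,e_D\in A\cap M^0$ survive, and we number them in cyclic order, with indices modulo $D$. Let $Q_j$ be the path strictly between $e_j$ and $e_{j+1}$. Every cancelled pair lies within one such path, so the signs on each $Q_j$ sum to zero.

For $j\in[D]$, consider the alternating path
$$R_j=e_j\,Q_j\,e_{j+1}\cdots Q_{j+s-2}\,e_{j+s-1}.$$
It starts and ends with edges of $A$, and its signs sum to $s$. Thus $A\triangle R_j$ is a matching with $n-1$ edges, of which exactly $(n-k+s)-s=n-k$ lie in $M^0$. Joining its two exposed vertices gives a feasible matching $P_j$. Let $P$ be the heaviest of these.

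Put $E=\sum_jw(e_j)$. Then $\sum_j\big(w(Q_j\cap B)-w(Q_j\cap A)\big)=D\mu+E$. Each $e_j$ lies on $s$ of the paths $R_1,\dots,R_D$, and each $Q_j$ lies on $s-1$ of them. Averaging gives
$$w(P)\ge w(A)+\frac{(s-1)(D\mu+E)-sE}{D}=L-\mu-\frac ED.$$
The claim follows because $e_1,\dots,e_D$ are distinct edges of $M^0$.

**Proof of Claim 4.** Let $\pi$ be the permutation of $B$. For a set $K$ of at most $k$ indices moved by $\pi$, put
$$f(K)=\sum_{i\notin K}w_{ii}+\sum_{i\in K:\ \pi(i)\in K}w_{i\pi(i)}.$$
The edges counted here extend to a feasible matching. We maximize $f$ by dynamic programming along the cycles of $\pi$. A state records how many indices have been chosen, and whether the first and the latest index of the current cycle are among them. This takes time $O(nk)$.

To bound the maximum, we construct a random $K$. Arrange the $b$ arcs of $\pi$ on a circle, one cycle after another, and choose a uniformly random window of $k-1$ consecutive positions. Let $X_C$ be the number of positions of the cycle $C$ in the window, so that $\mathbb E X_C=|C|(k-1)/b$. Call $C$ *partial* if $0<X_C<|C|$. This requires one of the two window boundaries to fall strictly inside the block of $C$. Hence $C$ is partial with probability at most $2|C|/b$, and at most two cycles are partial.

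If two cycles are partial, we apply dependent rounding (cf. Gandhi et al. 2006). Move one unit between their values $X_C$, in a direction given by a fair coin, until one of them is no longer partial. This bounded fair walk preserves the sum and the expectations of the $X_C$, and it makes no new cycle partial.

Now select $X_C$ consecutive arcs on each cycle $C$, starting at a uniformly random place, and let $K$ be the set of their endpoints. Then $|K\cap C|=X_C+1$ if $C$ is partial, and $|K\cap C|=X_C$ otherwise. In particular, $|K|\le k$. By rotational symmetry, each arc is selected with probability $(k-1)/b$, and each moved index lies outside $K$ with probability at least $(b-k-1)/b$. A fixed point $i$ of $\pi$ always contributes $w_{ii}$, and $1\ge(k-1)/b+(b-k-1)/b$. Therefore $\mathbb Ef(K)$ is at least the claimed bound.

**Proof of Claim 5.** Scale the weights so that $L=1$. Write the weight of the best candidate as $1-(1+z)/k$. We may assume $z>0$. Put $p=k\mu$ and $r=w(M^0)$. Since $M^0$ is a candidate, $r<1$. The candidates $A$ and $P$ give
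$$sp\ge1+z,\tag{3}$$
$$(1+z-p)D\le kr.\tag{4}$$
The candidate $T$ gives $(k-1)(1+tp/k)+(t-1)r\le(k+t)\big(1-(1+z)/k\big)$, that is,
$$z+(t-1)r\le t(1-p)\Big(1-\frac1k\Big)-\frac{tz}k.$$
The left-hand side is positive. Hence $p<1$ and
$$z+(t-1)r\le t(1-p).\tag{5}$$

From $p<1$ and Claim 3, we get $w(P)\ge1-1/k-\max_iw_{ii}$, which is one of the two bounds. For the other, we must show $16z^2\le k$. We distinguish two cases.

1. $z\ge r$: By (5), $1-p-r\ge(z-r)/t\ge0$. Adding (3) in the form $p\ge(1+z)/s$ and applying the Cauchy–Schwarz inequality yields
$$D(1-r)\ge\big(\sqrt{1+z}+\sqrt{z-r}\big)^2\ge1+z+3(z-r)\ge4z-2r.$$
Since $1-p\ge r$, inequality (4) gives $kr\ge(z+r)D$. Consequently,
$$\frac k4\ge kr(1-r)\ge(z+r)(4z-2r)=4z^2+2r(z-r)\ge4z^2.$$

2. $z<r$: By (3) and (5), $0<p\le1-z$. Hence
$$D\ge s+1\ge\frac{1+z}{1-z}+1=\frac2{1-z}\ge8z.$$
Now (4) gives $k\ge kr\ge2zD\ge16z^2$.

This proves Claim 5 and the theorem. □

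### 3.2. Reaching the Ratio $1-1/k$

We now remove the term $1/(4\sqrt k)$. By Theorem 1, it is caused only by heavy edges of $M^0$.

**Theorem 2.** *A feasible matching of weight at least $(1-1/k-\epsilon)\mathrm{Opt}$ can be found*

*(a) deterministically in time $2^{O(1/\epsilon)}n^2$;*

*(b) with probability at least $2/3$ in time $\mathrm{poly}(1/\epsilon)\,n^2$.*

**Proof of Theorem 2(a).** The set $X=\{i:w_{ii}>\epsilon\,w(M^0)\}$ has at most $1/\epsilon$ elements. For each $S\subseteq X$, delete $u_i$ and $v_i$ for $i\in S$, and set $w_{ii}=0$ for $i\in X\setminus S$. Run Algorithm 1 on this instance, and add the edges $u_iv_i$, $i\in S$, to its output. Return the best of these matchings under the original weights.

If fewer than $k$ indices remain, we use their number as the budget. Then no bracket exists, and Algorithm 1 even achieves the ratio $1-\epsilon$. Instances with at most one index are trivial.

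Let $S$ be the set of indices in $X$ that an optimal solution leaves fixed, and let $w_S=\sum_{i\in S}w_{ii}$. The corresponding instance has optimum at least $\mathrm{Opt}-w_S$, and its diagonal weights are at most $\epsilon\,w(M^0)\le\epsilon\,\mathrm{Opt}$. By Theorem 1, we obtain weight at least
$$w_S+\Big(1-\frac1k-\epsilon\Big)(\mathrm{Opt}-w_S)-\epsilon\,\mathrm{Opt}\ \ge\ \Big(1-\frac1k-2\epsilon\Big)\mathrm{Opt}.$$
Replacing $\epsilon$ by $\epsilon/2$ completes the proof. □

For part (b), Theorem 1 already covers large $k$. For small $k$, we reduce the instance to $O(k^2)$ indices. The difficulty is that a good short cycle may be hard to find among $n$ indices, as the example of a triangle shows. We therefore compute a small set $H$ within which all cycles that avoid $H$ can be replaced, at a total loss of $\mathrm{Opt}/k$. The replacements come from the following lemma.

**Lemma 1.** *Consider a complete loopless digraph with $m\ge2$ vertices and real gains, and let $\rho$ be the maximum mean gain of a cycle. In time $O(km^2)$, one can find one of the following, which we call a* piece:

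- *a cycle with at most $k$ vertices and mean gain at least $\rho$;*
- *a path with $k$ vertices whose first $j$ arcs have gain at least $j\rho$, for every $j\le k-1$.*

**Proof.** Put $\ell=k-1$. Let $F_j(v)$ be the maximum gain of a walk with exactly $j$ arcs that ends at $v$, so that $F_0(v)=0$. We compute these values for $j\le\ell$ and choose $v$ maximizing
$$\varphi(v)=\min_{0\le j<\ell}\frac{F_\ell(v)-F_j(v)}{\ell-j}.$$

We first show $\varphi(v)\ge\rho$. Subtracting $\rho$ from all gains, we may assume for this step that $\rho=0$. Suppose that $\varphi$ is negative everywhere. Then the first $\ell$ arcs of any walk can be replaced by a shorter walk with the same end and strictly larger gain. By repetition, every walk with at least $\ell$ arcs has strictly smaller gain than some walk with fewer than $\ell$ arcs and the same end. Now take a vertex on a cycle of gain zero, take a best walk with fewer than $\ell$ arcs that ends there, and append $\ell$ turns around the cycle. The gain does not change, a contradiction.

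Take a walk that attains $F_\ell(v)$. Removing a prefix or a closed subwalk with $j\ge1$ arcs leaves a walk with $\ell-j$ arcs that ends at $v$. The removed part therefore has gain at least $F_\ell(v)-F_{\ell-j}(v)\ge j\rho$. If the walk repeats a vertex, it contains a piece of the first kind. Otherwise, it is a piece of the second kind. □

Given $H\subseteq[n]$, a *relaxed solution* is a pair $(\mathcal C,\mathcal E)$ with the following properties.

- $\mathcal C$ is a family of disjoint cycles, each of which meets $H$.
- $\mathcal E$ is a multiset of cycles that avoid $H$. These may overlap each other and the cycles of $\mathcal C$.
- The total number of arcs, counted with multiplicity, is at most $k$.

Its *value* is $w(M^0)+g(\mathcal C)+g(\mathcal E)$. Every feasible matching is a relaxed solution whose value equals its weight.

**Lemma 2.** *In time $O(k^2n^2)$, one can compute a set $H$ of at most $k^2+k+1$ indices with the following property. For every relaxed solution $(\mathcal C,\mathcal E)$ of value $Y$, there is a feasible matching of weight at least $(1-1/k)Y$, each of whose cycles belongs to $\mathcal C$ or lies inside $H$.*

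**Proof.** If $n\le k^2+k+1$, take $H=[n]$. Otherwise, start with the at most $k$ indices for which $w_{ii}>w(M^0)/k$. Then, $k$ times, apply Lemma 1 to the digraph on $[n]\setminus H$ and add the vertices of the piece to $H$. This gives $k$ disjoint pieces and leaves at least two indices outside $H$.

Let $\rho$ be the maximum mean gain of a cycle that avoids the final set $H$. Deleting vertices cannot increase the maximum cycle mean, so all pieces satisfy the bounds of Lemma 1 with this $\rho$. Put $\beta=\rho+w(M^0)/k$.

We claim that, for $1\le m\le k$, the vertices of any $m$ pieces carry disjoint cycles with at most $m$ arcs in total and gain at least $m\rho-\beta$. Go through these pieces with a budget of $m$ arcs, and take each piece in full as long as it is a cycle that fits. If the budget is used up exactly, the gain is at least $m\rho$. When $\rho\ge0$, this suffices, and we will use the claim only in that case.

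Otherwise, we reach a path or a cycle that does not fit, with a remaining budget $m'\ge1$. This piece contains a path with $m'$ vertices and gain at least $(m'-1)\rho$: take a prefix of the path, or average over the rotations of the cycle. If $m'\ge2$, close this path into a cycle. The closing arc has gain at least $-w(M^0)/k$, because the pieces avoid the indices placed in $H$ at the start. If $m'=1$, add nothing. In both cases, the total gain is at least $(m-1)\rho-w(M^0)/k=m\rho-\beta$. This proves the claim for $\rho\ge0$.

Now let $\mathcal E$ have $m$ arcs, so that $g(\mathcal E)\le m\rho$. If $m=0$ or $\rho\le0$, then $\mathcal C$ alone has weight at least $\max\{Y,0\}$, and we are done. Otherwise, $\mathcal C$ has at most $k-m$ vertices and thus avoids at least $m$ pieces. Applying the claim to these pieces and adding $\mathcal C$ gives a feasible matching of weight at least $Y-\beta$. Applying it to all $k$ pieces, without $\mathcal C$, gives one of weight at least $w(M^0)+k\rho-\beta=(k-1)\beta$. The better of the two has weight at least
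$$\frac{k-1}k(Y-\beta)+\frac1k(k-1)\beta=\Big(1-\frac1k\Big)Y.\qquad\square$$

Relaxed solutions are useful because they correspond to the monomials of a quotient of two determinants. This quotient can be evaluated without computing either determinant.

**Lemma 3.** *Suppose that the weights are integers in $[0,W]$, and let $H$ be as in Lemma 2. A randomized algorithm finds, in time $\mathrm{poly}(k,W)\,n^2$, a set $I\supseteq H$ of $O(k^2)$ indices such that the following holds with probability at least $9/10$. Some relaxed solution $(\mathcal C,\mathcal E)$ of value at least $\mathrm{Opt}$ has all cycles of $\mathcal C$ inside $I$.*

**Proof.** We work over a prime field with between $20k$ and $40k$ elements. Let $X$ be the matrix with zero diagonal and entries $X_{ij}=x_{ij}\,y^{g_{ij}}z$ for $i\ne j$, where $x_{ij}$, $y$, and $z$ are indeterminates. For $J\subseteq[n]\setminus H$, define the power series in $z$
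$$\Phi_J=\frac{\det(\mathrm{Id}-X[H\cup J])}{\det(\mathrm{Id}-X[J])},$$
where $X[S]$ is the principal submatrix on $S$. For $0\le a\le k$, let $\Phi_J^{a,g}$ be the coefficient of $z^ay^g$. It is a homogeneous polynomial of degree $a$ in the $x_{ij}$, and it vanishes unless $|g|\le aW$.

The determinant $\det(\mathrm{Id}-X[S])$ has exactly one monomial, with coefficient $\pm1$, for each family of disjoint cycles in $S$. By the geometric series, the inverse of $\det(\mathrm{Id}-X[J])$ equals $1$ plus terms that are products of cycles inside $J$. This has two consequences.

(i) Every monomial of $\Phi_J^{a,g}$ is the product of the arc variables of a relaxed solution inside $H\cup J$ with $a$ arcs and gain $g$.

(ii) Let $\mathcal C$ be a family of disjoint cycles in $H\cup J$ that all meet $H$. Then its monomial has coefficient $\pm1$ in $\Phi_J$, because no cycle inside $J$ consists of arcs of $\mathcal C$.

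*Evaluation.* By the Schur complement formula,
$$\Phi_J=\det\Big(\mathrm{Id}-X_{HH}-\sum_{m\ge0}X_{HJ}X_{JJ}^{\,m}X_{JH}\Big).$$
Substitute field elements for the $x_{ij}$ and compute modulo $z^{k+1}$. Each ring element then has $O(k^2W+k)$ coefficients. The sum requires at most $k$ products of an $|H|\times|J|$ matrix with $X_{JJ}$, and the determinant has order $|H|=O(k^2)$. Gaussian elimination applies because the matrix is the identity modulo $z$. Thus all $\Phi_J^{a,g}$ can be evaluated at a given point in time $\mathrm{poly}(k,W)(|J|+1)^2$. A nonzero $\Phi_J^{a,g}$ vanishes at a uniformly random point with probability at most $1/20$ (Schwartz 1980).

*Search.* Evaluate $\Phi_{[n]\setminus H}$ at a random point. For each $a$ for which a nonzero value occurs, let $g_a$ be the largest exponent of $y$ with a nonzero value.

For each such $a$, start from $J=[n]\setminus H$ and shrink $J$ by group testing (cf. Björklund et al. 2014), maintaining $\Phi_J^{a,g_a}\ne0$. While $|J|>k$, split $J$ into $k+1$ groups whose sizes differ by at most one. For each group $G$, evaluate $\Phi_{J\setminus G}^{a,g_a}$ at a fresh random point. Delete the first group that gives a nonzero value, and repeat the round if there is none.

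Deleting a group amounts to setting the variables of all incident arcs to zero. By (i), a monomial involves at most $k$ indices, so it survives the deletion of some group. Each round therefore succeeds with probability at least $19/20$, and it then removes at least a $1/(2k+2)$ fraction of $J$. Summing a geometric series bounds the expected time by $\mathrm{poly}(k,W)\,n^2$. We abort, returning $H$, after 20 times this bound. Otherwise, let $I$ be the union of $H$ and the final sets $J_a$.

*Correctness.* Split an optimal solution into the family $\mathcal C^*$ of cycles that meet $H$ and the family $\mathcal E^*$ of the others. Let $\mathcal C^*$ have $a$ arcs. By (ii) and Markov's inequality, with probability at least $9/10$, the exponent $g_a$ is defined, $g_a\ge g(\mathcal C^*)$, and the search is not aborted. By (i), the set $H\cup J_a$ then contains a relaxed solution $(\mathcal C,\mathcal E)$ with $a$ arcs and gain $g_a$. Adding $\mathcal E^*$ to $\mathcal E$ gives the required relaxed solution. □

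**Proof of Theorem 2(b).** If $k\ge1/(4\epsilon^2)$, run Algorithm 1 with accuracy $\epsilon/2$. So let $k<1/(4\epsilon^2)$. Take $Z$ from Claim 1, where we may assume $Z>0$. Put $q=\epsilon Z/(2k)$ and $\tilde w_{ij}=\lfloor w_{ij}/q\rfloor$. These weights are integers of size at most $W=\lfloor2k/\epsilon\rfloor$. Denote their optimum by $\widetilde{\mathrm{Opt}}$.

Apply Lemmas 2 and 3 to $\tilde w$. With probability at least $9/10$, some feasible matching that moves only indices of $I$ has $\tilde w$-weight at least $(1-1/k)\widetilde{\mathrm{Opt}}$. We now use the following result of Şeref et al. (2009), which rests on Mulmuley et al. (1987); see also Fischer et al. (2020, §4):

> An instance with $m$ indices and integer weights in $[0,W]$ can be solved optimally, with probability at least $9/10$, in time polynomial in $m$ and $W$.

We apply it to $I$ and leave all other indices fixed. In total time $\mathrm{poly}(1/\epsilon)\,n^2$, and with probability at least $4/5$, we obtain a feasible $M$ with $\tilde w(M)\ge(1-1/k)\widetilde{\mathrm{Opt}}$.

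The rounding error $e=w-q\tilde w$ lies in $[0,q)$ on every edge. Hence $|e(N)-e(M^0)|\le kq$ for every feasible $N$. Since $q\,\widetilde{\mathrm{Opt}}\le\mathrm{Opt}$, we conclude
$$\mathrm{Opt}-w(M)\le q\big(\widetilde{\mathrm{Opt}}-\tilde w(M)\big)+2kq\le\frac{\mathrm{Opt}}k+\epsilon\,\mathrm{Opt}.\qquad\square$$

With more time, either of the two remaining loss terms can be removed. Let $\omega>2$ be any constant such that $n\times n$ matrices over a commutative ring can be multiplied with $O(n^\omega)$ ring operations.

**Corollary 1.** *(a) The ratio $1-1/k$ can be achieved deterministically in time $2^{O(k)}n^2\log n$.*

*(b) The ratio $1-\epsilon$ can be achieved deterministically in time $2^{O(1/\epsilon)}n^3\log n$, and with probability at least $2/3$ in time $\mathrm{poly}(1/\epsilon)\,n^\omega$.*

**Proof.** In time $2^{O(k)}n\log n$, one can construct $2^{O(k)}\log n$ colorings $[n]\to[k]$ such that every set of at most $k$ indices receives distinct colors under one of them (Alon et al. 1995, Naor et al. 1995). Fix a set $H$, an index $h\in H$, and a coloring. Dynamic programming over color sets and last vertices finds, for every color set, a best cycle through $h$ that uses exactly these colors, once each. This takes time $O(2^kn^2)$. A second dynamic program combines cycles with disjoint color sets in time $O(3^k)$. Hence a best feasible matching whose cycles all meet $H$ can be found in time $2^{O(k)}|H|n^2\log n$. Part (a) follows by applying Lemma 2 to an optimal solution.

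For (b), use Theorem 2 with accuracy $\epsilon/2$ if $k\ge2/\epsilon$. Otherwise, the above algorithm with $H=[n]$ gives the deterministic bound. For the randomized bound, round the weights as before, and run the search of Lemma 3 on $\det(\mathrm{Id}-X[J])$, starting from $J=[n]$. Modulo $z^{k+1}$, the monomials of this determinant are exactly the feasible matchings that move only indices of $J$. Block elimination evaluates it with $O(|J|^\omega)$ ring operations, since all pivot blocks are the identity modulo $z$. With probability at least $9/10$, the search for the largest $g_a$ ends with at most $k$ indices that support an optimal solution for $\tilde w$. An ordinary assignment problem on these indices yields such a solution, and the rounding loses at most $\epsilon\,\mathrm{Opt}$. □

### 3.3. Limits of the Guarantees

Let $\mathrm{LP}$ be the maximum weight of a convex combination of perfect matchings whose average value of $d$ is at most $k$. This is the natural linear relaxation of the problem.

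**Theorem 3.** *(a) Fix $k\ge3$ and $\alpha>1-1/k$. An $\alpha$-approximation for weights in $\{0,1\}$ with running time $t(n)$ decides whether an $N$-vertex graph contains a triangle in time $t(kN)+O(N^2)$.*

*(b) For infinitely many $k$, there is an instance with $0<\mathrm{Opt}\le\big(1-1/(4\sqrt k)\big)\mathrm{LP}$.*

*(c) Fix $\delta>0$. A deterministic polynomial algorithm with ratio $1-k^{-1/2-\delta}$ for all sufficiently large $k$ yields a deterministic polynomial algorithm for bipartite exact matching.*

**Proof.** For (a), take $k$ copies $V_1,\dots,V_k$ of the vertex set. Draw arcs from $V_1$ to $V_2$, from $V_2$ to $V_3$, and from $V_k$ to $V_1$ according to adjacency in the graph. For $3\le h<k$, join each vertex of $V_h$ to its copy in $V_{h+1}$. Give these arcs weight 1, and let all other weights be 0. A feasible matching of weight $k$ is precisely a cycle of $k$ such arcs, and this exists if and only if the graph has a triangle. In that case, the approximation returns an integer weight above $k-1$, hence weight $k$.

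Parts (b) and (c) use a common construction. Let $\ell\ge2$, let $\Gamma$ be a loopless digraph with $\nu$ vertices whose cycle lengths are all multiples of $\ell$, and let $m\ge1$ be an integer with $\ell m\le\nu$. Put $w_{ii}=\ell$ for the vertices of $\Gamma$ and $w_{ij}=\ell+1$ for its arcs. Add a separate cycle on $\ell^2$ new vertices whose arcs have weight 2. All other weights are 0. Set
$$k=\ell^2+\ell m,\qquad Y=\ell\nu+\ell m+2\ell^2.$$
If $\Gamma$ has disjoint cycles of total length $\ell m$, then $\mathrm{Opt}\ge Y$. We claim that $\mathrm{Opt}\le Y-\ell$ otherwise. A feasible matching that moves $j$ vertices of $\Gamma$ has weight at most
$$\ell\nu+j+2\min\{\ell^2,k-j\}=Y-|j-\ell m|.$$
If one of these $j$ vertices does not follow an arc of $\Gamma$, the bound drops by $\ell+1$. If all of them do, they form disjoint cycles of $\Gamma$, so $j$ is a multiple of $\ell$ different from $\ell m$. This proves the claim.

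For (b), let $\Gamma$ be a cycle of length $2\ell$, and let $m=1$. Consider the matching that uses only the added cycle and the matching that uses both cycles. Their average shows $\mathrm{LP}\ge Y=4\ell^2+\ell$. Thus $\mathrm{Opt}/\mathrm{LP}\le1-1/(4\ell+1)$, and $4\ell+1\le4\sqrt{\ell^2+\ell}=4\sqrt k$.

For (c), take a red and blue bipartite graph with both sides indexed by $[N]$, and a target $0\le\tau\le N$. Form $\Gamma$ from the vertex set $[N]$ by adding, for every edge $(i,j)$, a directed path from $i$ to $j$ with new inner vertices (a cycle if $i=j$). It has $\ell(N+1)$ arcs if the edge is blue and $\ell(N+2)$ arcs if it is red. Put $m=N(N+1)+\tau$.

A family of disjoint cycles that uses $h\le N$ of these paths, $h'$ of them red, has length $\ell\big((N+1)h+h'\big)$. This equals $\ell m$ exactly when $h=N$ and $h'=\tau$, that is, when the family represents a perfect matching with $\tau$ red edges. In particular, we may reject if $\ell m>\nu$.

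With $Q=N^2(N+2)+N$, we have $\nu\le\ell Q$ and $m\le Q$, so $Y\le4Q\ell^2$. Choose a sufficiently large $\ell$, polynomial in $N$, with $\ell^{2\delta}>4Q$. Then
$$k^{-1/2-\delta}\le\ell^{-1-2\delta}<\frac1{4Q\ell}\le\frac\ell Y.$$
The approximation therefore returns weight above $Y-\ell$ exactly on the positive instances. □

No quadratic-time algorithm for triangle detection is known. The fastest algorithms for dense graphs use matrix multiplication (Itai and Rodeh 1978). Part (c), applied with $\epsilon=1/k$, also shows that a deterministic version of Theorem 2(b) would contain a deterministic polynomial algorithm for bipartite exact matching.

## 4. Online Matchings with Reconfiguration Costs

In the online problems of Berger et al. (2016), nonnegative weight functions arrive one per time slot. A perfect matching must be chosen in each slot before the next weights are known. In the *budget-constrained* variant, at most $k$ edges may change per slot. In the *elastic* variant with parameter $\kappa\in[0,1]$, a matching with $j$ changed edges earns its weight times $1-(1-\kappa)j/n$. An algorithm is $c$-competitive if it earns at least $c$ times the off-line optimum on every sequence.

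Trimming alone gives optimal algorithms for both variants. For the upper bounds, we use the adversary of Berger et al.

**Theorem 4.** *The best competitive ratio of a deterministic online algorithm is*

*(a) $(k-1)/n$ in the budget-constrained variant, for $2\le k<n$;*

*(b) $\displaystyle\max\Big\{\kappa,\ \max_{2\le j<n}\frac{j-1}{n}\Big(1-\frac{(1-\kappa)j}{n}\Big)\Big\}$ in the elastic variant, for $n\ge3$.*

*Both ratios are attained in time $O(n^3)$ per slot.*

**Proof.** In each slot, compute a maximum weight perfect matching $B$. No solution earns more than $w(B)$ in this slot. Regard the previous matching as $M^0$. For $2\le j<n$, let $T_j=B$ if $d(B)\le j$, and otherwise let $T_j$ be the result of Claim 4 with budget $j$. Then $d(T_j)\le j$ and $w(T_j)\ge(j-1)w(B)/n$. For (a), choose $T_k$. For (b), choose the most profitable of $B,T_2,\dots,T_{n-1}$. This attains the stated ratios.

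For the upper bounds, present zero weights for $n$ slots, and relabel so that the algorithm then holds the identity. In one further slot, give weight 1 to the arcs of the cycle $(1,2,\dots,n)$ and weight 0 to everything else. The off-line solution reaches this cycle in advance, by at most $n-1$ transpositions, and earns $n$. A matching that moves $j$ indices has weight 0 if $j=0$, at most $j-1$ if $2\le j<n$, and at most $n$ if $j=n$. Both upper bounds follow. □

For $\kappa=0$, the ratio in (b) is $\lfloor(n-1)^2/4\rfloor/n^2$. It equals $1/9$ for $n=3$ and tends to $1/4$ as $n$ grows.

## 5. Conclusions

For every fixed $\epsilon>0$, the k-constrained bipartite matching problem admits a $(1-1/k-\epsilon)$-approximation in linear time. For fixed $k\ge3$, going beyond $1-1/k$ in that time would require a quadratic-time algorithm for triangle detection. One of our rounding steps also closes the gaps in the deterministic competitive ratios of both online variants.

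We do not settle whether the problem can be solved exactly in polynomial time for arbitrary weights. Our results are worst-case bounds, and we have not tested the algorithms on wireless instances. Algorithm 1 needs only auctions and elementary scans, so it is the natural candidate for such a study.
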